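\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof That Strongly EFX-Orientable Graphs Are 3-Colorable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In graphical fair division, the agents are the vertices of a finite simple graph, the goods are its edges, and agents care only about their own incident edges. The graph is \emph{strongly EFX-orientable} if, for all monotone valuations, the edges can be given to their endpoints in a way that is envy-free up to any good (EFX). Zeng and Mehta proved that such graphs have chromatic number at most three. They deduced this from a difficult theorem of Zang and Thomassen on totally odd subdivisions of $K_4$.

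We give a self-contained proof of about one page. In any graph that is not 3-colorable, we find three two-colored paths and give value 1 to every second edge along them. The resulting symmetric additive 0-1 valuation has no EFX orientation, so the bound holds even for graphs that are only assumed orientable under such valuations. Two of the paths are allowed to intersect, which removes the need to find a subdivision.
\end{abstract}
\maketitle

\section{Introduction}

When indivisible goods are shared among agents, some envy is often unavoidable. \emph{Envy-freeness up to any good (EFX)} \cite{Car19} tolerates envy only if it disappears whenever a single good is taken out of the envied bundle.

Christodoulou, Fiat, Koutsoupias, and Sgouritsa \cite{CFKS23} studied EFX for \emph{graphical valuations}, in which each good is an edge of a simple graph and matters only to its two endpoints. They proved that an EFX allocation always exists in this model. However, there may be no EFX \emph{orientation}, that is, no EFX allocation giving every edge to one of its endpoints. They asked which graphs have an EFX orientation for every valuation.

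Zeng and Mehta \cite{ZM24} called these graphs \emph{strongly EFX-orientable}. Their main theorem states that such a graph $G$ has chromatic number $\chi(G)\le 3$. To prove it, they show that a totally odd subdivision of $K_4$, in which all six edges become paths of odd length, carries a 0-1 valuation with no EFX orientation. They then invoke Toft's conjecture that every graph with $\chi(G)\ge4$ contains such a subdivision. The proofs of that conjecture by Zang \cite{Zan98} and Thomassen \cite{Tho01} take 72 and 27 journal pages.

\subsection{Our Contributions}
We give a direct proof that relies on no outside result. All graphs are finite and simple. We prove the following.
\begin{itemize}
\item If $\chi(G)\ge4$, then some symmetric additive 0-1 valuation on $G$ has no EFX orientation (Lemma~\ref{lem:main}). This recovers the 0-1 form of the bound \cite[Lemma 3.5]{ZM24}.
\item Consequently, every strongly EFX-orientable graph has $\chi(G)\le3$ (Theorem~\ref{thm:main}), which is \cite[Theorem 3.6]{ZM24}.
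\end{itemize}
For completeness, we also include the short arguments from \cite{ZM24} that $\chi(G)\le2$ is sufficient and that both outcomes occur when $\chi(G)=3$.

The statements are known, and the contribution is the proof. Recoloring along Kempe chains quickly gives three paths which, together with one edge, would form a totally odd subdivision of $K_4$ if two of them did not intersect. We observe that these intersections are harmless. They occur in a single color class, so every second edge along the paths still gives a forest of stars. On such a forest, the EFX condition forces a chain of decisions that ends in a contradiction.

\subsection{Further Related Work}
We describe the closest proofs and the ideas we share with them.
\medskip

\noindent{\bf EFX Orientations.}
Zeng \cite{Zen26} recently characterized the strongly EFX-orientable graphs. In a connected one, deleting at most one vertex leaves a bipartite graph, so the characterization implies Theorem~\ref{thm:main}. Its proof uses Tutte's cycle space theorem, several families of forbidden subgraphs, and an analysis of 2-vertex cuts.

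That paper also uses forests of stars as obstructions. Through a subdivision lemma and a case analysis, it finds one in every subdivision of $K_4$ whose four triangles become odd cycles \cite[Lemmas 3.5 and 3.7]{Zen26}. Catlin \cite{Cat79} proved that every 4-chromatic graph contains such a subdivision, so these results together give another route to the 0-1 bound. Our argument needs neither Catlin's theorem nor the subdivision lemma and case analysis.

Lemma~\ref{lem:star} below is essentially the case of stars in the necessity part of \cite[Lemma 3.1]{ZM24}. Bla\v{z}ej, Gupta, Ramanujan, and Strulo \cite{BGRS25} use the same kind of forcing in their hardness reductions.
\medskip

\noindent{\bf Kempe Chains.}
Exchanging two colors on a two-colored component goes back to Kempe \cite{Kem79}. The configuration of Lemma~\ref{lem:paths}, and the exchange that produces it, appear in substance in McDonald's proof that every 4-chromatic graph has a $K_4$ minor \cite{McD23}. We prove the lemma in full. The step we add is to read a valuation directly off this configuration, with no minor or subdivision in between.
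\medskip

\noindent{\bf Organization.}
Section~\ref{sec:prel} fixes the definitions, and Section~\ref{sec:nec} contains the whole proof of the bound. Section~\ref{sec:suf} treats bipartite graphs, and Section~\ref{sec:three} gives two 3-chromatic examples. Section~\ref{sec:disc} compares the argument with Toft's conjecture.

\section{Preliminaries}\label{sec:prel}

Let $G=(V,E)$ be a graph, and let $E(a)$ be the set of edges incident to a vertex $a$. A \emph{valuation} on $G$ gives each $a\in V$ a monotone function $f_a:2^E\to\mathbb{R}_{\ge0}$ with $f_a(X)=f_a(X\cap E(a))$ for all $X\subseteq E$. An \emph{orientation} gives each edge to one of its endpoints. We write $X_a$ for the bundle of edges that $a$ receives.

\begin{definition}
An orientation is \emph{EFX} if $f_a(X_a)\ge f_a(X_b-\{g\})$ for all $a,b\in V$ and all $g\in X_b$.
\end{definition}

\begin{definition}
A graph is \emph{strongly EFX-orientable} if every valuation on it has an EFX orientation.
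\end{definition}

For $F\subseteq E$, the \emph{$F$-valuation} is given by $f_a(X)=|X\cap F\cap E(a)|$. These are the symmetric additive 0-1 valuations: an edge of $F$ is worth 1 to both endpoints, and all other edges are worthless. We call $F$ a \emph{star forest} if each component it forms is a star. In a star with one edge, either endpoint may serve as the center.
\medskip

{\bf Colorings.} A \emph{3-coloring} is a proper vertex coloring with colors from $\{1,2,3\}$. An \emph{$ij$-path} is a path whose vertices all have color $i$ or $j$. An \emph{$ij$-component}, or Kempe chain, is a component of the subgraph induced by these two colors. Exchanging $i$ and $j$ on any collection of $ij$-components gives another 3-coloring.

\section{Strong EFX-Orientability: Necessary Condition via Kempe Chains}\label{sec:nec}

We first record what EFX forces on a star forest. We then find three paths in any graph that is not 3-colorable, and build a star forest from them.

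Given $F$ and an orientation, call a vertex \emph{marked} if it receives an edge outside $F$. By definition, every edge outside $F$ has a marked endpoint.

\begin{lemma}\label{lem:star}
Let $F$ be a star forest. In an EFX orientation for the $F$-valuation, no edge of $F$ has two marked endpoints.
\end{lemma}
\begin{proof}
Let $xy\in F$, with $x$ the center of its star, and suppose that $x$ receives an edge $g\notin F$. If $x$ also received an edge $xz\in F$, the leaf $z$ would have $f_z(X_z)=0<f_z(X_x-\{g\})$, violating EFX. Hence $f_x(X_x)=0$, and $y$ receives $xy$. Since $x$ values $xy$, EFX forces $X_y=\{xy\}$, so $y$ is unmarked.
\end{proof}

\begin{lemma}\label{lem:paths}
If $\chi(G)\ge4$, then there are an edge $uv$ of $G$ and a 3-colored spanning subgraph $H$ of $G-uv$ such that $u$ and $v$ have color 1 and $H$ contains
\begin{itemize}
\item a $12$-path $P$ from $u$ to $v$,
\item a $13$-path $Q$ from $u$ to $v$, and
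\item a $23$-path $R$ from $P$ to $Q$ with no interior vertex on $P\cup Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Delete edges of $G$ one at a time until the remaining graph $H$ is 3-colorable, and let $uv$ be the last edge deleted. Every 3-coloring of $H$ gives $u$ and $v$ the same color. Among those in which this color is 1, choose one with the largest number of $12$-paths from $u$ to $v$.

There is a $13$-path $Q$ from $u$ to $v$, since otherwise exchanging 1 and 3 on the $13$-component of $v$ would give $u$ and $v$ different colors. As $uv\notin E(H)$, the path $Q$ has a vertex of color 3.

Consider exchanging 2 and 3 on all the $23$-components that meet $Q$. This would turn $Q$ into a new $12$-path from $u$ to $v$. By maximality, it would also destroy some $12$-path $P$ from $u$ to $v$, so $P$ meets one of these components. Thus the chosen coloring has a $23$-path from $P$ to $Q$. Let $R$ be a shortest one.
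\end{proof}

\begin{lemma}\label{lem:main}
If $\chi(G)\ge4$, then there is a star forest $F$ in $G$ such that the $F$-valuation has no EFX orientation.
\end{lemma}
\begin{proof}
Take $uv$, the coloring, and $P,Q,R$ from Lemma~\ref{lem:paths}. Following $P$ from $u$ to $v$ and then $Q$ back to $u$ gives a closed walk
\[
x_0\,y_0\,x_1\,y_1\cdots x_{m-1}\,y_{m-1}\,x_0,
\]
with indices modulo $m$. The $x_i$ have color 1 and include $u$ and $v$. They may repeat, but $x_i\ne x_{i+1}$, because $x_iy_ix_{i+1}$ is a subpath of $P$ or $Q$. The $y_i$ are all distinct, because those on $P$ have color 2 and those on $Q$ have color 3. The path $R$ runs from color 2 to color 3, so it has odd length and can be written as
\[
R=y_s\,a_1\,b_1\cdots a_k\,b_k\,y_t\qquad(k\ge0).
\]
Define (see Figure~\ref{fig:walk})
\[
F=\{x_iy_i: 0\le i<m\}\cup\{a_jb_j:1\le j\le k\}.
\]
Each $y_i$, $a_j$, and $b_j$ lies on exactly one edge of $F$. Hence $F$ is a star forest, and it contains none of the edges $y_ix_{i+1}$ and no edge of $R$ other than the $a_jb_j$. Also $uv\notin F$, since $F\subseteq E(H)$.

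Suppose that the $F$-valuation has an EFX orientation. The edge $uv$ marks $u$ or $v$, so some $x_i$ is marked. Whenever $x_i$ is marked, Lemma~\ref{lem:star} shows that $y_i$ is not, so the edge $y_ix_{i+1}$ marks $x_{i+1}$. Going around the closed walk, we find that every $x_i$ is marked and no $y_i$ is marked.

Now apply the same reasoning along $R$. Since $y_s$ is unmarked, $a_1$ is marked, so $b_1$ is unmarked, so $a_2$ is marked, and so on. The last edge of $R$ therefore marks $y_t$; if $k=0$, this happens at the first step. But no $y_i$ is marked, a contradiction.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[vtx/.style={circle,draw,inner sep=1.5pt,font=\scriptsize}]
\node[vtx,label=left:{$u=x_0$}] (u) at (0,0) {1};
\node[vtx,label=right:{$v=x_2$}] (v) at (8,0) {1};
\node[vtx,label={[label distance=10pt]right:{$x_1=x_3$}}] (w) at (4,0) {1};
\node[vtx,label=above:{$y_0$}] (y0) at (2,1.4) {2};
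\node[vtx,label=above:{$y_1$}] (y1) at (6,1.4) {2};
\node[vtx,label=below:{$y_2$}] (y2) at (6,-1.4) {3};
\node[vtx,label=below:{$y_3$}] (y3) at (2,-1.4) {3};
\node[vtx,label=left:{$a_1$}] (a) at (2,0.45) {3};
\node[vtx,label=right:{$b_1$}] (b) at (2,-0.45) {2};
\draw[very thick] (u)--(y0) (w)--(y1) (v)--(y2) (w)--(y3) (a)--(b);
\draw[dashed] (y0)--(w) (y1)--(v) (y2)--(w) (y3)--(u) (y0)--(a) (b)--(y3);
\draw[dashed] (u) .. controls (0,3.6) and (8,3.6) .. (v);
\end{tikzpicture}
\caption{An example in which $P$ (through $y_0,y_1$) and $Q$ (through $y_3,y_2$) share an interior vertex. The path $R$ is vertical, the numbers are colors, and the solid edges form $F$.}
\label{fig:walk}
\end{figure}

The bound is now immediate.

\begin{theorem}\label{thm:main}
Every strongly EFX-orientable graph $G$ has $\chi(G)\le3$. The same holds if $G$ is only assumed to have an EFX orientation for every symmetric additive 0-1 valuation.
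\end{theorem}
\begin{proof}
If $\chi(G)\ge4$, then Lemma~\ref{lem:main} gives a symmetric additive 0-1 valuation with no EFX orientation.
\end{proof}

\begin{remark}
For the first sentence of Theorem~\ref{thm:main} alone, one can omit both $R$ and the extremal choice of coloring by using a third value, as in \cite[Proposition 5.2]{ZM24}. Take any 3-coloring of $H$ in which $u$ and $v$ have color 1. The exchange that gave $Q$ gives both $P$ and $Q$, and hence the closed walk. Let $F$ consist of the edges $x_iy_i$. Use the symmetric additive valuation in which these edges are worth 2, the edge $uv$ is worth 1, and all other edges are worthless.

In an EFX orientation, a marked $x_i$ receives no edge of $F$, as in Lemma~\ref{lem:star}, and so has value at most 1. Then $X_{y_i}=\{x_iy_i\}$, and $x_{i+1}$ receives $y_ix_{i+1}$ and is marked. Starting from the vertex that receives $uv$, we find that every $x_i$ receives a worthless edge and no edge of $F$. The endpoint of $uv$ that does not receive it has value 0, and envies the other endpoint even after a worthless edge is removed. This contradicts EFX.
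\end{remark}

\section{Strong EFX-Orientability: Sufficient Condition via Bipartiteness}\label{sec:suf}

The positive result already has a short proof, which we recall from \cite[Lemma 4.1]{ZM24}.

\begin{lemma}\label{lem:bip}
If $\chi(G)\le2$, then $G$ is strongly EFX-orientable.
\end{lemma}
\begin{proof}
Let $A,B$ be a bipartition. Give each non-isolated $a\in A$ an incident edge $e$ maximizing $f_a(\{e\})$, and give all other edges to their endpoints in $B$. Bundles in $A$ have at most one edge, so no EFX condition towards them can fail.

Now consider the bundle of some $b\in B$. It contains no edge incident to another vertex of $B$, so no vertex of $B$ envies it. Since $G$ is simple, it contains at most one edge incident to any $a\in A$, and $a$ likes her own edge at least as much. Hence nobody envies $b$.
\end{proof}

\section{Chromatic Number Three: Both Outcomes Occur}\label{sec:three}

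Two examples covered by \cite{ZM24} show that the chromatic number does not decide the remaining case.

\begin{proposition}
The triangle is strongly EFX-orientable, while the graph formed by two triangles with one common vertex is not. Both have chromatic number 3.
\end{proposition}
\begin{proof}
The chromatic numbers are clear. Orienting the triangle cyclically gives each vertex one edge, which is EFX for every valuation.

For the triangles $abc$ and $cde$, take the star forest $F=\{ca,cb,de\}$, and suppose that the $F$-valuation has an EFX orientation. The edge $ab$ marks $a$ or $b$, so $c$ is unmarked by Lemma~\ref{lem:star}. Then $cd$ marks $d$ and $ce$ marks $e$, which contradicts Lemma~\ref{lem:star} for the edge $de$.
\end{proof}

\section{Discussion}\label{sec:disc}

If the paths $P$ and $Q$ of Lemma~\ref{lem:paths} meet only at $u$ and $v$, then $P$, $Q$, $R$, and $uv$ form a totally odd subdivision of $K_4$ with branch vertices $u,v,y_s,y_t$. In general they meet elsewhere too, so our argument does not prove Toft's conjecture. For EFX orientations the extra intersections do not matter, since a repeated vertex of color 1 simply becomes the center of a star with two leaves.

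We have reproved only the chromatic bounds. The characterization for 0-1 valuations in \cite{ZM24} and the characterization for general valuations in \cite{Zen26} are separate results, which we neither use nor reprove.

\end{document}
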